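# Universality and Nonexistence of Equilibria in Potential Games on Unimodular Random Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask whether potential games on unimodular random graphs of bounded degree have quenched Nash equilibria, that is, exact equilibria generated by one measurable action rule. Suppose that the graph is infinite and has no symmetries, as happens when the players have independent uniform types. We prove that every closed local constraint is realized by a potential game: its equilibria are in bijection with the measurable solutions of the constraint. The action set is a box, each cost is strongly convex in the player's own action, and the costs depend measurably on the rooted graph. For polyhedral constraints the game is linear–quadratic. In particular, every such graph carries a linear–quadratic potential game with no quenched equilibrium. On a line with independent signs, existence is undecidable for linear–quadratic potential games with finitely many rational coefficients. We also obtain a two-player, two-action Bayesian game of common interest with no Bayesian equilibrium. These results concern exact equilibria: a generic perturbation of the private costs restores existence.

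**Mathematics Subject Classification (2020):** 91A07, 91A14, 91A43, 37A20

**Keywords:** network games, potential games, unimodular measures, representative player, measurable equilibria, undecidability

## 1. Introduction

Games on large sparse networks can be studied through their local weak limits, which are unimodular random rooted graphs [2]. Neuman and Tuschmann [15] proposed to treat the root of the limit as a representative player. A strategy of this player is an action rule, a measurable function of the rooted graph. The rule is a quenched Nash equilibrium if the root best responds when everybody follows it. For potential games, they construct a potential $\Phi$ on the space of rules and show that its critical points are exactly the quenched equilibria, provided each cost is convex in the player's own action.

This characterization leaves existence open. With compact convex action sets, existence follows from weak compactness when $\Phi$ is convex. Existence under a contraction condition is proved in [16]. The main attraction of a potential in a finite game, however, is that it yields an equilibrium without either hypothesis. This suggests the following question:

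> *Does a potential guarantee that the representative player has an equilibrium?*

There is evidence for a positive answer. For spin systems with integrable energy, an energy argument bounds the number of strictly improving moves at each site [14]. Conley and Tamuz [5] used such an argument to find measurable pure equilibria of the anti-coordination game on every measure-preserving graph of finite average degree; see [18] for the Borel version of that problem. Games without measurable equilibria have been constructed by Simon [20], Hellman [9], and Simon and Tomkowicz [21], but these constructions do not address potential games.

We show that the answer is negative, and that the potential structure does not constrain the set of quenched equilibria at all. Theorem 3.1 applies to every infinite unimodular random graph of bounded degree without symmetries. It realizes the measurable solutions of an arbitrary closed local constraint as the equilibria of a potential game on that graph, with costs depending measurably on the rooted graph. The constraint may describe proper colorings, the equilibria of a game that has no potential, or the empty set. Polyhedral constraints are realized by linear–quadratic games, the standard model in the economics of networks [4].

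Two consequences follow. First, among bounded-degree graphs without symmetries, existence holds for all of our potential games if and only if the graph is almost surely finite (Corollary 3.3). Second, no algorithm decides existence, even for linear–quadratic potential games with finitely many rational coefficients on a randomly signed line (Theorem 3.4).

Universality theorems for finite games were proved by Datta [6], Levy [11], and Vigeral and Viossat [23]. The equilibrium sets there are nonempty, by Nash's theorem. Our setting has a different obstacle. If one simply penalizes violations of the constraint, the resulting potential has many critical points that are not solutions, and all of them must be removed.

We remove them by coupling the constraint to an auxiliary chain of variables with twisted signs. At a critical point, the sign of the force along the chain solves a cohomological equation whose only measurable solution is zero. All forces therefore vanish. A violation of the constraint would then produce a measurable orbit of a random dihedral action on an interval, and no such orbit exists.

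Dihedral actions already underlie Simon's example [20], and the failure of Brouwer's theorem for random maps is due to Ochs and Oseledets [17]. Circuits were simulated by critical points of quadratic programs in [8]. The new step is the vanishing of the forces, which makes these obstructions compatible with a potential.

Section 2 describes the model and Section 3 states the main results. They include a positive one: existence is generic, by Stegall's variational principle [22]. Section 4 gives an explicit scalar game without equilibrium on an unmarked graph, satisfying the standing assumptions of [15]. It also gives a Bayesian game of common interest without equilibrium. Sections 5–8 contain the proofs.

## 2. Model Setup

### 2.1 Unimodular random graphs

Graphs are simple and connected, and all degrees are at most a constant $D$. Vertices may carry types in $[0,1]$, which isomorphisms must preserve. Let $\mathcal G_*$ and $\mathcal G_{**}$ be the standard Borel spaces of isomorphism classes of rooted and doubly rooted graphs. A probability measure $\mu$ on $\mathcal G_*$ is unimodular if
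$$
\int\sum_{v}T([G,o,v])\,d\mu=\int\sum_{v}T([G,v,o])\,d\mu \tag{2.1}
$$
for every measurable $T\ge0$. A property that holds almost surely at the root then holds almost surely at all vertices [2].

**Definition 2.1.** A unimodular measure is *rigid* if almost surely the graph has no nontrivial automorphism.

Every unimodular measure becomes rigid when the vertices receive independent uniform types. Fix a Borel injection $\lambda:\mathcal G_*\to[0,1]$. On a rigid graph the numbers $\lambda([G,v])$ are distinct. We can therefore fix a measurable enumeration $v_1,\dots,v_{\deg v}$ of the neighbors of each vertex $v$.

**Example 2.2 (The signed line).** Let $(s_n)_{n\in\mathbb Z}$ be independent uniform signs, and let $\theta$ be an independent uniform element of $\mathbb Z_3$. Give the vertex $n$ of the line $\mathbb Z$ the type $(s_n,\theta+n)$, and root the line at $0$. This is a rigid unimodular graph with six types. The residues orient the line, and we regard $s_n$ as the sign of the edge $\{n,n+1\}$. Here we always list the left neighbor first.

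### 2.2 The potential network game

The action set is a box $K\subset\mathbb R^d$, that is, a product of compact intervals. As in [15], player $v$ has the cost
$$
J_v^G(x)=f([G,v],x_v)+\sum_{u\sim v}\psi([G,v,u],x_v,x_u), \tag{2.2}
$$
where $f$ and $\psi$ are measurable.

**Definition 2.3.** The game is a *regular potential game* if the following hold.

1. $\psi([G,v,u],a,b)=\psi([G,u,v],b,a)$.
2. The functions $f$ and $\psi$ are differentiable in the actions on all of $\mathbb R^d$, with uniformly Lipschitz gradients. Their values and gradients at the origin are uniformly bounded.
3. $J_v^G$ is strongly convex in $x_v$, uniformly in the graph and in the other actions.

It is *linear–quadratic* if, in addition, $f$ and $\psi$ are polynomials of degree at most two in the actions.

These conditions imply Assumptions 2.10 and 3.4 of [15].

**Definition 2.4.** An *action rule* is a measurable map $x:\mathcal G_*\to K$. It assigns to $v$ the action $x_v=x([G,v])$. It is a *quenched Nash equilibrium* if, almost surely, $x_o$ minimizes $J_o^G$ over $K$ given the other actions. A *randomized* rule may also depend on independent uniform labels placed on all vertices. The costs do not depend on these labels.

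Rules that agree almost surely are identified. The potential of [15] is
$$
\Phi(x)=\int\Big[f([G,o],x_o)+\frac12\sum_{v\sim o}\psi([G,o,v],x_o,x_v)\Big]d\mu .
$$

We call a rule *stationary* if, almost surely,
$$
\langle\nabla_{x_o}J_o^G(x),a-x_o\rangle\ge0\quad\text{for all }a\in K. \tag{2.3}
$$
Since $K$ is a box, (2.3) can be checked one coordinate at a time. In a regular potential game, the stationary rules are exactly the quenched Nash equilibria.

### 2.3 Local constraints

Let $\mu$ be rigid, and let $Q\subset\mathbb R^k$ be a box containing the origin.

**Definition 2.5.** A *local constraint* assigns to each $[G,v]$ a closed, possibly empty set $C([G,v])\subset Q^{D+1}$. We require that $\{C\cap B\ne\emptyset\}$ be measurable for every closed ball $B$. A *solution* is a rule $u$ with values in $Q$ such that
$$
(u_o,u_{o_1},\dots,u_{o_D})\in C([G,o])\quad\text{almost surely},
$$
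where $u_{o_j}:=0$ for $j>\deg o$. The constraint is *polyhedral* if, for some fixed $m$, it is a union of $m$ sets, each cut out of $Q^{D+1}$ by $m$ non-strict affine inequalities with measurable coefficients.

For example, proper colorings with a given number of colors are the solutions of a polyhedral constraint. So are perfect matchings, when each vertex names the index of its partner.

## 3. Main Results

### 3.1 Universality

**Theorem 3.1.** *Let $\mu$ be a rigid unimodular measure concentrated on infinite graphs of degree at most $D$, and let $C$ be a local constraint. There is a regular potential game with action set $K=Q\times K'$ such that the projection $K\to Q$ induces a bijection from its quenched Nash equilibria onto the solutions of $C$. The same projection is a bijection from randomized equilibria onto randomized solutions. If $C$ is polyhedral, the game can be chosen linear–quadratic.*

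In particular, every game has the same quenched equilibria as some potential game, up to auxiliary coordinates.

**Corollary 3.2.** *Let $\mu$ be as in Theorem 3.1. Consider any game (2.2) with a compact action set in $\mathbb R^k$ and costs continuous in the actions, with no symmetry or convexity assumption. Its quenched Nash equilibria are the bijective image, under a coordinate projection, of those of a regular potential game. The latter can be chosen linear–quadratic if the original action set is finite.*

**Corollary 3.3.** *For a rigid unimodular measure $\mu$ of bounded degree, the following are equivalent.*

1. *Every regular potential game has a quenched Nash equilibrium.*
2. *Every linear–quadratic regular potential game has a randomized quenched Nash equilibrium.*
3. *The graph is almost surely finite.*

### 3.2 Undecidability

The coefficients in Theorem 3.1 may depend on the whole rooted graph. On the signed line, the construction can be carried out with a finite amount of data.

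**Theorem 3.4.** *Consider linear–quadratic regular potential games on the signed line with a rational action box and rational coefficients, in which $f$ depends on the graph only through the type of the vertex, and $\psi$ only through the types of the two endpoints. No algorithm decides whether a given game of this form has a quenched Nash equilibrium. The same holds for randomized equilibria.*

**Remark 3.5.** The dimension of the action box is part of the input. One may instead split each player into $d$ players with scalar actions, each paying the original cost. This enlarges the network and leaves the conditions (2.3) unchanged.

### 3.3 Generic existence

The next statement is a direct application of a classical variational principle. It shows how far the negative results extend.

**Proposition 3.6.** *Consider a regular potential game on any unimodular graph of bounded degree. For a dense $G_\delta$ set of $\eta\in L^2(\mu,\mathbb R^d)$, the game with private cost $f([G,v],a)-\langle\eta([G,v]),a\rangle$ has a quenched Nash equilibrium. Consequently, the original game has action rules under which the root's expected gain from deviating is arbitrarily small.*

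**Remark 3.7.** The perturbation $\eta$ may depend on the whole rooted graph. We do not know whether independent perturbations with a density restore existence on every unimodular graph.

## 4. Examples

### 4.1 A scalar game without equilibrium

Define
$$
\phi(a)=\min\Big\{2a+1,\frac{a+1}2\Big\}\quad\text{for }|a|\le1,\qquad \phi(a)=a\quad\text{otherwise}.
$$
This increasing homeomorphism satisfies
$$
\phi(\pm1)=\pm1,\qquad \phi(a)>a\ \text{ on }(-1,1),\qquad \phi^{-1}(a)=-\phi(-a). \tag{4.1}
$$
On the signed line, let player $n$ choose $z_n\in[-1,1]$ at the cost
$$
V_n(z_n)-z_n(s_{n-1}z_{n-1}+s_nz_{n+1}),\qquad V_n'(a):=\phi(a)+s_{n-1}\phi^{-1}(s_{n-1}a), \tag{4.2}
$$
with $V_n(0)=0$. This is a regular potential game.

**Proposition 4.1.** *The game (4.2) has no quenched Nash equilibrium, randomized or not.*

**Remark 4.2.** Every realization of the line has equilibria, for instance the two profiles with $z_{n+1}=s_nz_n\in\{\pm1\}$. The obstruction is that no equilibrium can be generated by an action rule.

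The example can be made linear–quadratic and placed on a graph without types, exactly as in the framework of [15].

**Corollary 4.3.** *There is a unimodular measure on unmarked graphs of bounded degree, which is a local weak limit of finite graphs, and a game on it with actions in $[0,1]$ and costs*
$$
J_v^G(x)=\frac12\alpha_vx_v^2-\eta_vx_v-\sum_{u\sim v}w_{uv}x_ux_v,\qquad \alpha_v>0,\quad w_{uv}=w_{vu}, \tag{4.3}
$$
*that has no quenched Nash equilibrium, randomized or not. The coefficients depend only on the degrees of the vertices involved.*

### 4.2 A Bayesian game of common interest

Bayesian games with finitely many actions have equilibria when the joint law of the types is absolutely continuous with respect to the product of its marginals [13]. Without this assumption, existence is known for games with a concave potential [7]. It fails for general payoffs [9, 20]; see also [10]. We show that it fails even when the players' interests coincide.

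**Corollary 4.4.** *There is a Bayesian game with two players, two actions each, compact metric type spaces, a common prior, and one continuous cost function shared by both players, that has no Bayesian equilibrium in measurable behavioral strategies.*

## 5. Proof of Theorem 3.1

We first construct the auxiliary chain over an abstract measure-preserving transformation. We then place it in the graph and couple it to the constraint.

### 5.1 Frustrated signs

Let $\tau$ be an invertible measure-preserving transformation of a standard probability space $(\Omega,\mathbb P)$, and let $s:\Omega\to\{\pm1\}$ be measurable. For a function $y$ on $\Omega$, write $y_n=y\circ\tau^n$. Put
$$
\sigma_n=s_0s_1\cdots s_{n-1},\qquad W_N=\sum_{n=0}^{N-1}\sigma_n,
$$
with $\sigma_0=1$.

**Definition 5.1.** The sign function $s$ is *frustrated* if the following hold.

- **(F1)** Every bounded measurable $y$ with $y\circ\tau=sy$ vanishes almost surely.
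- **(F2)** For every $k\in\mathbb N$ there is $N$ with $\mathbb P(|W_N|\le k)<1/k$.

**Lemma 5.2.** *Let $(\Omega,\mathbb P,\tau)$ be the product of the shift on independent uniform signs $(s_n)_{n\in\mathbb Z}$ and any other invertible measure-preserving system. Then $s=s_0$ is frustrated.*

*Proof.* The signs $\sigma_1,\sigma_2,\dots$ are independent and uniform, which gives (F2). If $y\circ\tau=sy$, then $y_N=\sigma_Ny$, so
$$
\mathbb E[y^2]=\mathbb E[\sigma_N\,y\,y_N]\quad\text{for all }N. \tag{5.1}
$$
Let $\tilde y$ be the conditional expectation of $y$ given $s_{-r},\dots,s_r$ and the second factor. Replacing $y$ by $\tilde y$ changes the right-hand side of (5.1) by at most $2\|y\|_2\|y-\tilde y\|_2$. For $N=2r+2$ the new expectation is zero, because $\sigma_N$ contains the factor $s_{r+1}$ and $\tilde y\,\tilde y_N$ does not depend on it. Letting $r\to\infty$ gives $y=0$. ∎

The next lemma replaces independent signs when none are available. It uses random assignments to the cells of a fine partition, as in Abért and Weiss [1].

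**Lemma 5.3.** *If almost every orbit of $\tau$ is infinite, then a frustrated sign function exists.*

*Proof.* The sign functions form a complete metric space under the distance $\mathbb P(s\ne s')$. For each $s$, the operator
$$
M_Ny=\frac1N\sum_{n<N}\sigma_ny_n
$$
is a contraction of $L^2$. Choose bounded functions $y^{(1)},y^{(2)},\dots$ that are dense in $L^2$. Let $O_{i,k}$ be the set of $s$ such that, for some $N$,
$$
\|M_Ny^{(i)}\|_2^2+\mathbb P(|W_N|\le k)<1/k. \tag{5.2}
$$
This set is open. We show that it is dense.

Fix $s$ and $p\in(0,1/2)$, and put $L=\|y^{(i)}\|_\infty$. Let $\xi_0,\xi_1,\dots$ be independent signs, each equal to $-1$ with probability $p$, and put $\rho_n=\xi_0\cdots\xi_{n-1}$. Since $E[\rho_m\rho_n]=(1-2p)^{|m-n|}$, any numbers $|b_n|\le L$ satisfy
$$
E\Big(\frac1N\sum_{n<N}\rho_nb_n\Big)^2\le\frac{L^2}{pN}.
$$
Given all $\rho_n$ with even index, those with odd index are independent and take each value with probability at least $p^2$. By the Berry–Esseen theorem,
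$$
P\Big(\Big|\sum_{n<N}\rho_nb_n\Big|\le k\Big)\longrightarrow0
$$
as $N\to\infty$, uniformly over signs $b_n$. Given $\delta>0$, fix $N$ so that both quantities are below $\delta$.

Since the orbits are infinite, there is a finite partition of $\Omega$ such that $\omega,\tau\omega,\dots,\tau^{N-1}\omega$ lie in distinct cells, except for $\omega$ in a set of measure at most $\delta$. Assign to the cells independent signs with the law of $\xi_0$, and multiply $s$ by the resulting function.

The new sign function has expected distance $p$ from $s$. For it, the left-hand side of (5.2) has expectation at most $(L^2+3)\delta$. For small $\delta$, Markov's inequality yields a realization in $O_{i,k}$ within distance $2p$ of $s$. This proves density.

By Baire's theorem, some $s$ lies in every $O_{i,k}$. It satisfies (F2). If $y\circ\tau=sy$, then $M_Ny=y$ for all $N$. Hence $\|y\|_2\le\|y-y^{(i)}\|_2+k^{-1/2}$ for all $i,k$, which proves (F1). ∎

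**Lemma 5.4.** *Let $s$ be frustrated and let $Z$ be a $\tau$-invariant measurable set. If a measurable $z:Z\to[-1,1]$ satisfies $z\circ\tau=s\phi(z)$ almost everywhere on $Z$, then $\mathbb P(Z)=0$.*

*Proof.* By (4.1), $\sigma\phi(\sigma a)=\phi^{\sigma}(a)$ for $\sigma=\pm1$. Induction therefore gives
$$
\sigma_Nz_N=\phi^{W_N}(z)\quad\text{on }Z,
$$
where powers denote iterates. For every $a\in[-1,1]$, we have $|\phi^m(a)|\to1$ as $|m|\to\infty$. By (F2), $|z_N|\to1$ in probability on $Z$ along a subsequence.

Since $\tau$ preserves $\mathbb P$ and $Z$, it follows that $|z|=1$ almost everywhere on $Z$. Thus $y=z\mathbf 1_Z$ satisfies $y\circ\tau=sy$, and (F1) gives $\mathbb P(Z)=0$. ∎

### 5.2 The auxiliary chain

For $h\in[0,1]$, let $\phi_h(a)=h\phi(a/h)$ when $|a|<h$, and $\phi_h(a)=a$ otherwise. Each $\phi_h$ is an increasing homeomorphism fixing $\pm1$. Writing $a_+=\max\{a,0\}$, we have
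$$
\begin{aligned}
\phi_h(a)&=a+(a+h)_+-\tfrac32(a+\tfrac h3)_++\tfrac12(a-h)_+,\\
\phi_h^{-1}(b)&=b-\tfrac12(b+h)_++\tfrac32(b-\tfrac h3)_+-(b-h)_+.
\end{aligned}
$$
Define
$$
\begin{aligned}
\Lambda(h,a,b)={}&\tfrac12(a-b)^2+\tfrac12(a+h)_+^2-\tfrac34(a+\tfrac h3)_+^2+\tfrac14(a-h)_+^2\\
&-\tfrac14(b+h)_+^2+\tfrac34(b-\tfrac h3)_+^2-\tfrac12(b-h)_+^2 .
\end{aligned}\tag{5.3}
$$
This is the gap in Young's inequality for $\phi_h$. Its gradient is Lipschitz on $\mathbb R^3$, and for $h\in[0,1]$,
$$
\partial_a\Lambda=\phi_h(a)-b,\qquad \partial_b\Lambda=\phi_h^{-1}(b)-a. \tag{5.4}
$$
Since $\Lambda(h,-1,-1)=0$, (5.4) shows that $\Lambda$ vanishes on the curve $b=\phi_h(a)$. By convexity in $b$, we get $\Lambda\ge0$ for $h\in[0,1]$. Moreover,
$$
\partial_h\Lambda(h,a,b)=0\quad\text{whenever }b=\phi_h(a). \tag{5.5}
$$
For $0<h<1$ this holds because the point is a minimum, and it extends to $h\in\{0,1\}$ by continuity.

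The following lemma is the key step. It says that the chain carries no force at a measurable critical point.

**Lemma 5.5.** *Let $s$ be frustrated, and let $h:\Omega\to[0,1]$ and $z:\Omega\to[-1,1]$ be measurable. Put*
$$
g=\big(\phi_{h_0}(z_0)-s_0z_1\big)+s_{-1}\big(\phi_{h_{-1}}^{-1}(s_{-1}z_0)-z_{-1}\big).
$$
*If almost surely $g\cdot(a-z_0)\ge0$ for all $a\in[-1,1]$, then $z_1=s_0\phi_{h_0}(z_0)$ almost surely.*

*Proof.* We first show that $g=0$. This is clear if $|z_0|<1$. If $|z_0|=1$, then
$$
g=(z_0-s_0z_1)+(z_0-s_{-1}z_{-1}),
$$
so $gz_0\ge0$. The hypothesis with $a=0$ gives $gz_0\le0$, so again $g=0$.

Let $B=s_0z_1-\phi_{h_0}(z_0)$. By monotonicity, $\phi_{h_{-1}}^{-1}(s_{-1}z_0)-z_{-1}$ has the same sign as $B_{-1}$. Hence $g=0$ implies
$$
\operatorname{sgn}B_0=s_{-1}\operatorname{sgn}B_{-1},
$$
with $\operatorname{sgn}0=0$. Now (F1), applied to $y=\operatorname{sgn}B$, gives $B=0$. ∎

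**Proposition 5.6.** *Let $s$ be frustrated, and let $c,h:\Omega\to[0,1]$ and $z:\Omega\to[-1,1]$ be measurable. Consider the formal sum*
$$
\sum_{n\in\mathbb Z}\Big[(h_{n+1}-h_n)^2+(c_n-h_n)_+^2+\Lambda(h_n,z_n,s_nz_{n+1})\Big]. \tag{5.6}
$$
*Suppose that, almost surely, the first-order conditions for a minimum hold in the coordinates $h_0\in[0,1]$ and $z_0\in[-1,1]$. Then $c=h=z=0$ almost surely.*

*Proof.* By (5.4), the derivative of (5.6) in $z_0$ is the function $g$ of Lemma 5.5. Hence
$$
z\circ\tau=s\phi_h(z). \tag{5.7}
$$
By (5.5), the derivative in $h_0$ is then
$$
g'=2(2h_0-h_{-1}-h_1)-2(c-h)_+ .
$$
The first-order condition gives $g'\cdot(1-h)\ge0$. Taking expectations and using invariance,
$$
0\le-2\,\mathbb E(h_1-h_0)^2-2\,\mathbb E\big[(c-h)_+(1-h)\big].
$$
So $h$ is $\tau$-invariant and $(c-h)_+(1-h)=0$. Since $c\le1$, this gives $c\le h$.

By (5.7), the set $Z=\{|z|<h\}$ is invariant, and $z/h$ satisfies the hypothesis of Lemma 5.4 on it. Therefore $|z|\ge h$ almost surely. Now (5.7) reads $z\circ\tau=sz$, and (F1) gives $z=0$. Thus $h=0$ and $c=0$. ∎

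### 5.3 Placing the chain in the graph

A *tour* consists of a set $\vec E$ of directed edges of $G$ and a bijection $\tau:\vec E\to\vec E$. We require that every vertex be the tail of some edge in $\vec E$, and that $\tau e$ start where $e$ ends. Both $\vec E$ and $\tau$ must depend measurably on $G$ and not on the root.

Let $\Omega$ be the space of classes $[G,e]$ with $e\in\vec E$. Define a probability measure on it by
$$
\mathbb E[F]\ \propto\ \int\sum_{e\in\vec E:\ e\text{ starts at }o}F([G,e])\,d\mu .
$$
Send the mass $F([G,\tau e])$ from the tail of each $e$ to its head. Then (2.1) shows that $\tau$ preserves this measure. Let $\hat\Omega$ be the analogous space when the graph also carries the independent labels of Definition 2.4.

**Lemma 5.7.** *Under the assumptions of Theorem 3.1, there are a tour and a measurable sign function on $\Omega$ that is frustrated on both $\Omega$ and $\hat\Omega$.*

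*Proof.* Order the edges lexicographically by the larger and then the smaller value of $\lambda$ at their endpoints. Delete every edge that is the largest in some cycle. What remains is a forest. For any finite nonempty vertex set, the smallest edge leaving it is retained, since a cycle through that edge contains a second edge leaving the set. Hence all components of the forest are infinite.

Let $\vec E$ consist of both orientations of all forest edges. Order the forest neighbors of each vertex cyclically according to $\lambda$. Put $\tau(v,w)=(w,v')$, where $v'$ follows $v$ in the order at $w$. This defines a tour.

A finite orbit would be a closed walk in a forest, so it would contain the reversal of each of its edges. Together with $(v,w)$ it would then contain $\tau(w,v)$, and inductively all forest edges starting at $v$. It would therefore cover an entire component, which is impossible. By rigidity, distinct edges give distinct points of $\Omega$. So Lemma 5.3 provides a frustrated $s$ on $\Omega$.

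Property (F2) passes to $\hat\Omega$ unchanged. For (F1), let $y$ be bounded on $\hat\Omega$ with $y\circ\tau=sy$. Its conditional expectation given $[G,e]$ solves the same equation on $\Omega$, so it is zero.

Let $\tilde y$ be the conditional expectation of $y$ given $[G,e]$ and the labels within distance $r$ of the tail of $e$. Given $[G,e]$, the variables $\tilde y$ and $\tilde y_N$ are centered. They are also independent once the tails of $e$ and $\tau^Ne$ are more than $2r$ apart. This distance tends to infinity, because the orbit consists of distinct edges of a locally finite graph. Thus $\mathbb E[\sigma_N\tilde y\,\tilde y_N]\to0$, and (5.1) gives $\mathbb E[y^2]\le2\|y\|_2\|y-\tilde y\|_2$. Letting $r\to\infty$ gives $y=0$. ∎

### 5.4 Construction of the game

*Proof of Theorem 3.1.* Fix a tour and signs $s_e$ as in Lemma 5.7. The argument is the same for ordinary and randomized rules, with $\hat\Omega$ in place of $\Omega$ in the second case.

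We describe a game by listing the variables held by each vertex and a collection of terms. Each term involves the variables of one vertex or of two adjacent vertices, and a player pays all terms attached to that player. Terms at one vertex make up $f$, and terms on an edge make up the symmetric function $\psi$. Every variable ranges over an interval containing $0$. To give all players the same action box, we add spare variables where necessary and charge the square of each. Spare variables vanish in every stationary rule.

**Step 1. Measuring violations.** Vertex $v$ holds a vector $u_v\in Q$ and copies $u_{v,1},\dots,u_{v,D}\in Q$. We introduce the terms
$$
|u_{v,j}-u_{v_j}|^2,\qquad j=1,\dots,D, \tag{5.8}
$$
with $u_{v_j}=0$ for $j>\deg v$. Write $U_v=(u_v,u_{v,1},\dots,u_{v,D})$. We now define a function $c_v\in[0,1]$ of the variables at $v$.

For a general constraint, enumerate the open balls $B_1,B_2,\dots$ in $\mathbb R^{k(D+1)}$ with rational centers and radii. Choose smooth $\beta_i\ge0$ that are positive exactly on $B_i$ and satisfy $\|\beta_i\|_{C^2}\le2^{-i}$. Put
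$$
c_v=\sum_i\beta_i(U_v)\,\mathbf 1\{\overline{B_i}\cap C([G,v])=\emptyset\}.
$$
Then $c_v=0$ if and only if $U_v\in C([G,v])$.

A polyhedral constraint is the zero set of a function $\min_i\max_j(\ell_{ij})_+$, where the $\ell_{ij}$ are affine. After normalization their coefficients are bounded. We have
$$
\max\{a,b\}=a+(b-a)_+,\qquad \min\{a,b\}=a-(a-b)_+ .
$$
So this function is the output $y_q$ of a circuit with a fixed number $q$ of gates,
$$
y_i=(\ell_i)_+,\qquad i=1,\dots,q,
$$
where $\ell_i$ is affine in $U_v,y_1,\dots,y_{i-1}$ with bounded measurable coefficients.

Let $v$ hold additional variables $y_i\in[0,L_i]$. The constants $L_i>0$ are chosen successively so that $|\ell_i|\le L_i$ for all admissible values of the earlier variables. Put $c_v=y_q/L_q$, and add the terms
$$
(y_i-\ell_i)^2-(-\ell_i)_+^2,\qquad i=1,\dots,q. \tag{5.9}
$$
Each is nonnegative for $y_i\ge0$, is strictly convex in $y_i$, and vanishes at $y_i=(\ell_i)_+$. Its derivative with respect to $\ell_i$ is $2((\ell_i)_+-y_i)$, which also vanishes there.

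**Step 2. Attaching the chain.** For each $e\in\vec E$ with tail $v$, let $v$ hold $h_e\in[0,1]$ and $z_e\in[-1,1]$. Add the term
$$
(h_{\tau e}-h_e)^2+(c_v-h_e)_+^2+\Lambda(h_e,z_e,s_ez_{\tau e}). \tag{5.10}
$$
It involves only the two endpoints of $e$. In the general case, we multiply the middle summand by a smooth compactly supported cutoff that equals one near the box. All terms then satisfy condition 2 of Definition 2.3.

We claim that the projection onto $u$ is a bijection from the stationary rules onto the solutions of $C$.

Take a stationary rule. It defines measurable functions $h,z,c$ on $\Omega$, where $c$ is evaluated at the tail of the edge. The variables $h_e$ and $z_e$ occur only in (5.10), so Proposition 5.6 applies. Hence $h_e=z_e=0$ for all $e$. Since every vertex is a tail, also $c_v=0$ for all $v$. In particular, (5.10) has zero derivative in all variables from Step 1.

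In the polyhedral case, the first-order condition in $y_q$ now gives $y_q=(\ell_q)_+$. The last term in (5.9) then has zero derivative in all earlier variables. By backward induction, $y_i=(\ell_i)_+$ for every $i$, and the terms (5.9) have zero derivative in $U_v$.

In both cases, the first-order conditions for the copies now involve only (5.8), and they give $u_{v,j}=u_{v_j}$. Since $c_v=0$, the rule $u$ solves $C$. We have also shown that $u$ determines all other variables.

Conversely, let $u$ be a solution. Give the copies and gates their correct values, and set $h=z=0$. Every term is then zero. Every term is nonnegative on the box, so this rule is stationary. The claim follows.

**Step 3. Making the costs quadratic.** This step is needed only in the polyhedral case. By (5.3), every term is a quadratic polynomial plus a bounded number of summands $\gamma\ell_+^2$, with $\gamma$ constant and $\ell$ affine.

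For each such summand, choose a constant $L$ bounding $|\ell|$ on the box. Let one of the vertices involved hold a new variable $r\in[0,L]$, and replace the summand by
$$
\gamma(\ell+r)^2\quad\text{if }\gamma>0,\qquad\qquad |\gamma|(r^2-2r\ell)\quad\text{if }\gamma<0.
$$
The first-order condition in $r$ has the unique solution $r=(-\ell)_+$ in the first case and $r=\ell_+$ in the second. At this value, the derivative of the new summand in $\ell$ is $2\gamma\ell_+$, as before. So the stationary rules of the old and new games are in bijection.

**Step 4. Making the costs convex.** Let $a_v$ be the vector of all variables introduced so far at $v$. Let $v$ also hold vectors $b_{v,1},\dots,b_{v,D}$ in the same box, and add the terms
$$
M|b_{v,j}-a_{v_j}|^2,\qquad j=1,\dots,D,
$$
with $a_{v_j}=0$ for $j>\deg v$. The previous costs have uniformly Lipschitz gradients, and every vertex has a neighbor. For a sufficiently large constant $M$, the cost of $v$ is therefore uniformly strongly convex in $(a_v,b_{v,1},\dots,b_{v,D})$.

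The first-order condition in $b_{v,j}$ is $b_{v,j}=a_{v_j}$, and then the new terms have zero gradient. The stationary rules are thus again in bijection with the previous ones. The final game is regular, so its stationary rules are its quenched Nash equilibria. ∎

## 6. Proofs of Corollaries 3.2 and 3.3 and Proposition 3.6

*Proof of Corollary 3.2.* Choose a box $Q$ containing the action set $A$ and the origin. Let $C([G,v])$ consist of the tuples $(a_0,\dots,a_D)$ such that $a_0,\dots,a_{\deg v}\in A$ and $a_0$ is a best response to $a_1,\dots,a_{\deg v}$.

The maximal gain from deviating is continuous in the actions and measurable in $[G,v]$. Hence $C([G,v])$ is closed. It meets a closed ball if and only if the minimum of this gain over the feasible tuples in the ball is zero, which is a measurable condition. If $A$ is finite, the constraint is polyhedral. Now apply Theorem 3.1. ∎

*Proof of Corollary 3.3.* Clearly (1) implies (2).

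Suppose that the graph is infinite with positive probability. Conditioning on this event preserves unimodularity and rigidity. Apply Theorem 3.1 to the conditioned measure and the empty constraint, which is polyhedral. On finite graphs put $f=|a|^2$ and $\psi=0$. The resulting game violates (2). So (2) implies (3).

Assume (3). Order the vertices of each finite graph by $\lambda$. By the measurable maximum theorem [3, Theorem 18.19], we can choose a minimizer of
$$
\sum_v\Big[f([G,v],x_v)+\frac12\sum_{u\sim v}\psi([G,v,u],x_v,x_u)\Big]
$$
as a measurable function of the graph rooted at its first vertex. By rigidity, this defines an action rule. A unilateral deviation changes the displayed sum and the deviator's cost by the same amount, so the rule is an equilibrium. ∎

*Proof of Proposition 3.6.* The action rules form a closed, bounded, convex subset $\mathcal K$ of $L^2(\mu,\mathbb R^d)$, and $\Phi$ is Lipschitz on $\mathcal K$.

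Stegall's principle ([22]; see [19, Chapter 5]) states the following for a lower semicontinuous function $\Phi$ that is bounded below on such a subset of a Hilbert space. For a dense set of $\eta$, the function $\Phi-\langle\eta,\cdot\rangle$ has a minimizer to which all minimizing sequences converge.

The set of these $\eta$ is a $G_\delta$. Indeed, it is the intersection over $k$ of the open sets of $\eta$ for which some sublevel set, at a level strictly above the infimum, has diameter less than $1/k$.

For such $\eta$, the minimizer $x$ is a quenched equilibrium of the perturbed game by [15, Theorem 3.5], whose proof is unaffected by vertex types. In the original game, the root gains at most $|\eta([G,o])|\operatorname{diam}K$ by deviating from $x$. Taking $\|\eta\|_2$ small proves the last assertion. ∎

## 7. Proof of Theorem 3.4

On the signed line, the edges $(n,n+1)$ with the shift form a tour. By Lemma 5.2, the signs $s_n$ are frustrated, with or without labels. Use this tour in Section 5.4.

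Suppose that the constraint at $n$ is a finite union of rational polyhedra depending only on $s_n$. All constants in Steps 1–4 can then be chosen rational and computed from these polyhedra. The result is a game of the form in Theorem 3.4. It therefore suffices to show that solvability of such constraints is undecidable.

By Matiyasevich's theorem [12], no algorithm decides whether a polynomial equation has a solution in nonnegative integers. After introducing auxiliary unknowns, the same holds for systems in $X_1,\dots,X_k$ that consist of $X_1=1$ and equations of the forms
$$
X_i+X_j=X_l,\qquad X_iX_j=X_l .
$$
We may assume that the system contains $X_iX_1=X_i$ for every $i$.

Given such a system, let each site hold $a=(a_1,\dots,a_k)\in[0,1]^k$, a number $w\in[-1,1]$, and one vector $y\in[0,1]^2$ for each product equation. Write $p=a_1$ and $s=s_n$, and let primes denote the values at $n+1$. We impose three conditions.

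- **(a)** $a'=a$, and $a_i+a_j=a_l$ for each sum equation.
- **(b)** $w'=s\,\pi_p(\phi(w))$, where $\pi_p$ is the projection onto $[p-1,1-p]$.
- **(c)** For each equation $X_iX_j=X_l$, its vector $y$ satisfies
$$
y'=y-(p,a_j),\qquad\text{or else}\qquad y=0\ \text{ and }\ y'=\tfrac{1+s}2(a_i,a_l).
$$

For each value of $s$, these conditions define a finite union of rational polyhedra, computable from the system.

Suppose that the constraint has a solution, possibly randomized. By (a), the vector $a$ is constant along the line. On the invariant set $\{p=0\}$, condition (b) reads $w'=s\phi(w)$. So $p>0$ almost surely, by Lemma 5.4.

Fix a product equation. The first alternative in (c) is impossible at $y=0$. It also cannot be used forever, since it lowers the first coordinate by $p$. Thus $y$ reaches $0$ and stays there until the next positive sign, when it moves to $(a_i,a_l)$. From there it reaches $0$ after some number $N\ge0$ of steps of the first kind. Hence
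$$
(a_i,a_l)=N(p,a_j).
$$
It follows that $a_i/p$ is a nonnegative integer and that $a_l/p=(a_i/p)(a_j/p)$. Every index occurs as a first factor, so the numbers $X_i=a_i/p$ form an integer solution of the system.

Conversely, let $(X_i)$ be an integer solution. Put $p=1/\max_iX_i$ and $a_i=pX_i$, so that (a) holds.

Condition (b) is a recursion on $[p-1,1-p]$ driven by the signs. The function $\phi(w)-w$ is bounded below by a positive constant on this interval. So a sufficiently long run of positive signs sends every initial value to $1-p$.

Condition (c) is a recursion on the finite set $\{N(p,a_j):0\le N\le X_i\}\subset[0,1]^2$. A run of $X_i$ negative signs sends every initial value to $0$.

Almost surely, runs of each kind occur to the left of every site. We define $w$ and each $y$ by running the recursion from the end of such a run. The result does not depend on the run chosen, so it is an action rule solving the constraint.

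The constraint is therefore solvable, with or without randomization, if and only if the Diophantine system is solvable. ∎

## 8. Proofs of Section 4

*Proof of Proposition 4.1.* The function $V_n'$ is an increasing bijection from $[-1,1]$ onto $[-2,2]$. Thus the equilibrium condition is
$$
V_n'(z_n)=s_{n-1}z_{n-1}+s_nz_{n+1}. \tag{8.1}
$$
We show that (8.1) has no solution $z_n=z\circ\tau^n$, with $z:\Omega\to[-1,1]$ measurable, on any system as in Lemma 5.2. Indeed, (8.1) says that $g=0$ in Lemma 5.5 with $h\equiv1$. Hence $z\circ\tau=s\phi(z)$ almost surely, which contradicts Lemma 5.4. To deduce the proposition, let the second factor in Lemma 5.2 consist of the residue $\theta$ and the labels. ∎

*Proof of Corollary 4.3.* Replace each site $n$ of the signed line by three vertices $(n,1),(n,2),(n,3)$, and join each of them to all three vertices at $n+1$. Attach to $(n,i)$ between $1$ and $36$ leaves, so that their number encodes $(i,\theta+n,s_{n-1},s_n)$. Then forget the types.

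Let $\mu$ be the local weak limit of the same construction on cycles of length $3N$, as $N\to\infty$. It is unimodular and has degrees at most $42$. Conditionally on the root not being a leaf, it is the law of the graph above rooted at $(0,i)$ with $i$ uniform.

Divide $[-1,1]$ into the three intervals $I_i=[b_i,b_i+\frac23]$, where $b_i=-1+\frac23(i-1)$. The function $V_n$ is a strictly convex quadratic on each of them. For actions $x_{n,i}\in[0,1]$, put
$$
z_n=-1+\tfrac23(x_{n,1}+x_{n,2}+x_{n,3}).
$$
Give player $(n,i)$ the cost
$$
V_n\big(b_i+\tfrac23x_{n,i}\big)-\tfrac23x_{n,i}(s_{n-1}z_{n-1}+s_nz_{n+1}),
$$
and give each leaf the cost $x^2/2$. Up to additive constants, these costs have the form (4.3). The weight is $\frac49s_n$ on edges between sites $n$ and $n+1$, and zero on edges to leaves. All coefficients are determined by the degrees.

Let $\zeta_n\in[-1,1]$ solve $V_n'(\zeta_n)=s_{n-1}z_{n-1}+s_nz_{n+1}$. Player $(n,i)$ best responds precisely when $b_i+\frac23x_{n,i}$ is the projection of $\zeta_n$ onto $I_i$. Summing over $i$ gives $z_n=\zeta_n$.

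A quenched equilibrium, randomized or not, would therefore give a measurable solution of (8.1). The underlying system is the product of the signs, the residue, and an independent sequence of label vectors, one for each site. This was excluded in the proof of Proposition 4.1. ∎

*Proof of Corollary 4.4.* Let $\Omega_0=\{\pm1\}^{\mathbb Z}\times\mathbb Z_3$ be the probability space of the signed line, and let $\tau$ be its shift. Write $V_\omega'$ for the function $V_0'$ at $\omega$. Each player has the type space $\Omega_0\times[-1,1]$ and the actions $\pm1$.

Nature draws $\omega\in\Omega_0$ and independent uniform $t,t'\in[-1,1]$. A fair coin decides which player receives the type $(\omega,t)$, and the other receives $(\tau\omega,t')$. The players do not observe the coin. If their actions are $a$ and $b$, in this order, both pay
$$
aV_\omega'(t)+bV_{\tau\omega}'(t')-2s_0(\omega)ab .
$$
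The two residues determine which type is the shifted one. Setting the cost to zero when the residues are equal, we obtain a continuous function of the pair of types.

Suppose that there is an equilibrium. Let $m_i(\omega)\in[-1,1]$ be the mean action of player $i$, averaged over $t$, when the first component of that player's type is $\omega$. Let $j$ be the other player.

Since $\tau$ preserves the measure, a player of type $(\omega,t)$ faces an opponent with first component $\tau\omega$ or $\tau^{-1}\omega$, each with probability $1/2$. Up to a constant, the expected cost of the action $a$ is therefore
$$
a\big(V_\omega'(t)-H_j(\omega)\big),\qquad H_j(\omega)=s_{-1}m_j(\tau^{-1}\omega)+s_0m_j(\tau\omega).
$$
Let $t_*\in[-1,1]$ solve $V_\omega'(t_*)=H_j(\omega)$. Almost surely, player $i$ chooses $+1$ for $t<t_*$ and $-1$ for $t>t_*$. Hence $m_i(\omega)=t_*$, that is,
$$
V_\omega'(m_i(\omega))=s_{-1}m_j(\tau^{-1}\omega)+s_0m_j(\tau\omega).
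$$
Thus $z(\omega,i)=m_i(\omega)$ solves (8.1) on $\Omega_0\times\mathbb Z_2$, with the transformation $(\omega,i)\mapsto(\tau\omega,i+1)$. This system has the form required in Lemma 5.2, so the proof of Proposition 4.1 gives a contradiction. ∎
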